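# The Price of Agreement: Population Protocols that Pool their States detect Communities up to Cut Density $1-1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the averaging protocol for community sensitive labeling, two nodes that meet leave with the same value. We ask how dense a cut can be detected by *any* protocol with this property, and show that the answer is a sharp constant.

Consider a regular graph made of two strongly expanding communities, in which a fraction $\beta$ of each node's edges cross the cut. If $0<\beta<1-1/\sqrt2\approx0.293$, a weighted form of averaging labels all but $o(n)$ nodes correctly, using $O(\log n)$ activations and $O(\log^2 n)$ bits per node. If $\beta>1-1/\sqrt2$, there are such graphs on which every protocol of this kind with $n^{1-\varepsilon}$ bits per node needs polynomially many activations per node. Unrestricted protocols are known to be fast for every constant $\beta\in(0,1/2)$.

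**Keywords:** Population Protocols, Community Detection, Averaging Process, Kesten–Stigum Bound, Lower Bounds.

## 1 Introduction

### 1.1 The model and the problem

A population protocol runs on the anonymous nodes of a graph $G$, without a global clock. Each round activates one uniformly random edge, whose endpoints update their states. Becchetti, Clementi, Natale, Pasquale, Raghavendra and Trevisan [1] showed that such nodes can tell friend from foe, in the following sense.

**Definition 1 ([1]).** A $d$-regular graph on $V_1\cup V_2$, with $|V_1|=|V_2|=n/2$, is *$(n,d,b)$-clustered regular* if each node has exactly $b$ neighbors on the other side. An assignment of binary labels is a *$\delta$-community sensitive labeling* ($\delta$-CSL) if, for constants $c_1<c_2$ and after discarding at most $\delta n$ nodes, the relative Hamming distance between labels is at most $c_1$ within each side and at least $c_2$ across the cut.

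We write $\chi=\mathbf 1_{V_1}-\mathbf 1_{V_2}$ and denote by $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of the transition matrix $P$. Note that $P\chi=(1-2b/d)\chi$.

In the protocol of [1], the two active nodes choose a register and both overwrite it with their average. Counters and labels stay private and never affect the registers. This suggests the following class.

**Definition 2 (Pooling protocol).** The state of a node consists of $J\ge1$ *registers* and a *private part*. The private part contains the label, each bit of which is written once. All nodes start in the same state. When an edge is activated:

1. An index $j\in[J]$ is drawn uniformly. Let $x,x'$ be the endpoints' values in register $j$.
2. One value is drawn from a distribution $F_j(x,x')=F_j(x',x)$, and *both* endpoints store it in register $j$.
3. Each endpoint updates its private part by an arbitrary randomized rule, given its own state, $j$, $x$, $x'$ and the new value.

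The protocol uses $m$ bits if it has at most $2^m$ states. Each register takes at least one bit, so $J\le m$.

Averaging, taking minima, merging sketches and adopting a random partner's opinion are all pooling rules. So is the exchange of all available evidence, as in information percolation [12]. Our question is:

*How dense a cut can be detected by nodes that end every meeting in agreement?*

### 1.2 Our contribution

We answer the question exactly for clustered regular graphs with $b/d\to\beta>0$ and $\lambda_3\to0$.

| Protocols | Cuts detected with polylogarithmic work and memory |
|---|---|
| Plain averaging, earlier analyses [1, 2] | $b/d=o(1/\log^2n)$ |
| Plain averaging (Theorem 3) | $\beta<1/4$ |
| Best pooling protocol (Theorems 3 and 4) | $\beta<1-1/\sqrt2$, and not beyond |
| Unrestricted protocols [2, 3] | $\beta<1/2$ |

The constant has a short explanation. A pooled value has two parents: the holder's previous value and its partner's. The communities of their owners have correlation $1$ and $1-2\beta$, respectively, with the holder's community. The pooled value cannot record which parent was which, so each counts with correlation $1-\beta$. The Kesten–Stigum condition for a binary tree then reads $2(1-\beta)^2>1$.

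This picture does not prove either direction. For the protocol, the parents must be weighted unequally, and the natural linear way of doing so amplifies the global mean faster than the community signal. For the lower bound, a node can store everything it sees, and later messages could tell it how to interpret earlier ones. Excluding this is where we use the memory bound.

## 2 Related work

**Community detection by averaging.** Synchronous averaging was analyzed in [4]. The asynchronous results of [1] were extended in [2], which treats dense cuts by a *lazy* rule and labels a node by the direction in which its value moves. We borrow that labeling idea. Mallmann-Trenn, Musco and Musco [3] treat dense cuts with Oja's algorithm. In both dense-cut protocols a meeting changes each value only slightly, so the partners leave in disagreement. Theorem 4 shows that this disagreement cannot be removed. For the mixing of plain averaging, see [13, 14, 15].

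**Reconstruction on trees.** The Kesten–Stigum bound [5] is tight for the binary symmetric channel [6, 7]. Evans, Kenyon, Peres and Schulman [7] attain it on irregular trees by a weighted majority, and our weights play the same role. Lemma 10 is a $\chi^2$-contraction in this tradition, adapted to correlated parents. The value $1/4$ is also the threshold for majority on random recursive trees [9]. Mossel, Neeman and Sly [8] transferred non-reconstruction from trees to sparse block models. Unlike theirs, our graphs determine the communities completely, and the information is lost only through pooling. Memory-bounded reconstruction on trees is studied in [16].

**Ratio consensus and mean-field limits.** Dividing one linear process by another started from $\mathbf 1$ is the push-sum idea of Kempe, Dobra and Gehrke [10]; see [11] for general nonnegative matrices. Lemma 6 uses a fixed point of a smoothing transformation [17], and Lemma 11 is a form of propagation of chaos [18].

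## 3 The weighted averaging protocol

The protocol has a single register, holding a pair $(x_u,w_u)$. Its parameters are a factor $c\in[1/2,1/\sqrt2]$ and an integer $T$.

```text
POOL(c, T), at node u, when edge {u, v} is active:
  a blank register is first set to (random sign, 1)
  (x_u, w_u) := ( c(x_u + x_v), c(w_u + w_v) )
  t_u := t_u + 1                                  // private
  if T <= t_u < 2T: append x_u/w_u to list_u      // private
  if t_u = 4T:
      h_u := sgn( sum over r in list_u of sgn(r - x_u/w_u) )
```

We may regard the signs $x(0)\in\{\pm1\}^n$ as drawn in advance. Call $r_u=x_u/w_u$ the *ratio* of $u$. A meeting replaces both ratios by their average with weights $w_u,w_v$. The label records whether the node's ratio approached its final value mostly from above or from below. For $c=1/2$ all weights equal $1$, and the dynamics is that of [1].

## 4 Protocol analysis and the main result

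### 4.1 The main theorems and an overview of the analysis

**Theorem 3.** Fix $\beta>0$ and a rational $\lambda\in[0,1)$. Consider $(n,d,b)$-clustered regular graphs with $d\to\infty$, $b/d\to\beta$ and $\lambda_3\le\lambda+o(1)$. Assume either

1. $c=1/2$ and $\beta<(1-\lambda)/4$, or
2. $c=1/\sqrt{2+2\lambda}$ and $\beta<1-\sqrt{(1+\lambda)/2}$.

Let $T=\lceil C_0\ln n\rceil$, with $C_0=C_0(\beta,\lambda)$ large enough. With probability $1-o(1)$, POOL$(c,T)$ sets all labels within $O(n\log n)$ rounds, using $O(\log^2n)$ bits per node, and $h$ agrees with $\chi$ or with $-\chi$ on all but $o(n)$ nodes. Running it on $\Theta(\log n)$ registers gives an $o(1)$-CSL with probability $1-O(1/n)$.

For $\lambda=0$, the second case is optimal.

**Theorem 4.** Fix $\beta\in(1-1/\sqrt2,\,1/2)$ and $\varepsilon\in(0,1)$. There is $a>0$ and, for infinitely many $n$, a distribution on $(n,d,b)$-clustered regular graphs with $d=\Theta(n)$, $b/d\to\beta$ and $\max_{i\ge3}|\lambda_i|\to0$, with the following property. Every pooling protocol with at most $n^{1-\varepsilon}$ bits completes a $\frac13$-CSL within $n^{1+a}$ rounds with probability only $O(n^{-a})$.

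Throughout, rounds occur at the times of a Poisson process of rate $n/2$. Thus each edge is activated at rate $1/d$ and each node at rate $1$. The nodes do not see these times.

Section 4.2 studies time windows of constant length. Section 4.3 chains $O(\log n)$ windows and removes the global mean. Section 4.4 turns the resulting bias into correct labels. Theorem 4 is proved in Section 5.

### 4.2 The evolution of the state: Short windows

Let $M_{s,t}$ be the product of the linear updates during $(s,t]$, and let $M_t=M_{0,t}$. For a random vector $X$, put $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Define
$$f_1=\mathbf 1/\sqrt n,\qquad f_2=\chi/\sqrt n,\qquad g_1=2c-1,\qquad g_2=2c(1-b/d)-1,$$
$$\gamma=2c(1-\beta)-\tfrac12-c^2(1+\lambda).$$
In both cases of Theorem 3 we have $\gamma>0$, $g:=\lim g_2\neq0$, and $1-2\beta>\lambda$. In particular, for large $n$, $f_1$ and $f_2$ are the top two eigenvectors of $P$. Put $B=\sqrt{1+1/(2\gamma)}$.

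**Lemma 5.** The following hold uniformly for $t$ in any fixed bounded interval.

(a) $\|M_ty\|_{L^2}\le e^{t/2}\|y\|$ for every $y$.

(b) For $i=1,2$, the variable $\langle f_i,M_ty\rangle$ has mean $e^{g_it}\langle f_i,y\rangle$ and variance $O(\|y\|^2/n)$.

(c) If $z\perp f_1,f_2$, then $\|M_tz\|_{L^2}\le(e^{(g_2-\gamma)t}+o(1))\|z\|$. Moreover, $\|M_tf_2\|_{L^2}\le Be^{g_2t}+o(1)$.

*Proof.* The process $y(t)=M_ty$ has drift $(c(I+P)-I)y(t)$. Summing over the edges gives
$$\frac{d}{dt}\mathbb E\|y(t)\|^2=\mathbb E\big[(2c^2-1)\|y(t)\|^2+2c^2\langle y(t),Py(t)\rangle\big].\tag{1}$$
Since $c^2\le1/2$, (a) follows.

Activating $\{u,v\}$ changes $\langle f_i,y(t)\rangle$ by $O((|y_u|+|y_v|)/\sqrt n)$. The martingale $e^{-g_it}\langle f_i,y(t)\rangle$ therefore gains variance at rate $O(\mathbb E\|y(t)\|^2/n)$, which gives (b).

The right side of (1) is at most
$$(2g_2-2\gamma+o(1))\,\mathbb E\|y(t)\|^2+\mathbb E\langle f_1,y(t)\rangle^2+\mathbb E\langle f_2,y(t)\rangle^2 .$$
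By (b), the last two terms sum to $O(\|z\|^2/n)$ when $y=z$, and to $e^{2g_2t}+o(1)$ when $y=f_2$. Integrating proves (c). ∎

**Lemma 6.** There are random variables $Y_t$ and $Y$, whose laws do not depend on $n$, such that:

(a) $\chi_u(M_t\chi)_u$ converges in total variation to $e^{gt}Y_t$, uniformly in $u$ and in bounded $t$;

(b) $\mathbb E(Y_t-Y)^2=O(e^{-2\gamma t})$;

(c) $Y$ has no atoms, and $\kappa:=\mathbb E\operatorname{sgn}Y>0$.

*Proof.* Start with one particle of weight $1$. At rate $1$, a particle of weight $\omega$ splits into particles of weights $c\omega$ and $c\xi\omega$, where $\xi$ is a fresh sign with $\mathbb P(\xi=-1)=\beta$. Let $e^{gt}Y_t$ be the total weight at time $t$.

Explore the meetings that influence $u$ backwards in time. While $k$ nodes have been reached, meetings among them have rate at most $k^2/d$. Apart from these meetings, the exploration is the above process with $b/d$ in place of $\beta$. Since $d\to\infty$, (a) follows.

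The process $Y_t$ is a martingale of mean $1$. The expected sum of squared weights is $e^{(2c^2-1)t}$, so $Y_t$ gains variance at rate $O(e^{(2c^2-1-2g)t})=O(e^{-2\gamma t})$. Its limit $Y$ satisfies (b), and $\mathbb EY=1$.

Conditioning on the first split gives
$$Y\overset{d}{=}ce^{-g\tau}(Y'+\xi Y''),\tag{2}$$
where $\tau$ is exponential, $Y',Y''$ are copies of $Y$, and all variables are independent. As $g\ne0$, the only possible atom of $Y$ is $0$. By (2), its mass $p$ satisfies $p=p^2$, and $\mathbb EY=1$ forces $p=0$.

Now couple the processes with initial weights $+1$ and $-1$ on the same tree. In both, the second child copies its parent's sign with probability $1-2\beta$, and otherwise receives a common uniform sign. The first process always dominates the second. Hence the distribution functions $G_+$ of $Y$ and $G_-$ of $-Y$ satisfy $\Gamma:=G_--G_+\ge0$, and $\Gamma\not\equiv0$ because the means differ. Since $Y'-Y''$ is symmetric, (2) yields
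$$\kappa=(1-\beta)\,\mathbb E\operatorname{sgn}(Y'+Y'')=2(1-\beta)\int\Gamma\,dG_+=(1-\beta)\int\Gamma\,d(G_++G_-).$$
The last step uses $\int\Gamma\,d\Gamma=0$. If $\kappa$ were zero, the continuous function $\Gamma$ would be constant on each component of $\{\Gamma>0\}$. This is impossible, because $\Gamma$ tends to zero at the ends of each component. ∎

### 4.3 The evolution of the state: Removing the mean

Since $g_1-g_2\to2c\beta>0$, we can fix a constant $L$ such that, for large $n$,
$$e^{-\gamma L}\le\tfrac14\qquad\text{and}\qquad(B+1)e^{-(g_1-g_2)L}\le\tfrac14 .$$
Put $k_0=\lceil\log_2n\rceil$ and $N=\lceil3T/L\rceil$, taking $C_0$ large enough that $T\ge2k_0L$. Write $x^k,w^k$ for the vectors at time $kL$, and define
$$\bar r_k=\frac{\langle\mathbf 1,x^k\rangle}{\langle\mathbf 1,w^k\rangle},\qquad y^k=x^k-\bar r_kw^k=e^{g_2kL}(\alpha_kf_2+z^k),\qquad z^k\perp f_1,f_2 .$$
Let $\mathcal E_k$ be the event that, for all $i\le k$,
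$$\langle\mathbf 1,w^i\rangle\ge\tfrac n2e^{g_1iL}\qquad\text{and}\qquad\|w^i\|\le\sqrt n\,e^{g_1iL}\ln n .$$

**Lemma 7.**

(a) $\mathbb P(\mathcal E_N)=1-o(1)$, and $\|w^k\|_{L^2}=O(\sqrt n\,e^{g_1kL})$ for $k\le N$.

(b) For $k_0\le k\le N$, both $\|\alpha_k1_{\mathcal E_k}\|_{L^2}$ and $\|z^k1_{\mathcal E_k}\|_{L^2}$ are $O(1)$, and $\|(\alpha_k-\alpha_{k_0})1_{\mathcal E_k}\|_{L^2}=O(\ln n/\sqrt n)$.

(c) $\lim_{\eta\to0}\limsup_n\mathbb P(|\alpha_{k_0}|\le\eta)=0$.

*Proof.* (a) Write $w^k=\sqrt n\,e^{g_1kL}(\alpha'_kf_1+\zeta^k)$ with $\zeta^k\perp f_1$. By Lemma 5(c), $\|M_L\zeta\|_{L^2}\le\frac12e^{g_1L}\|\zeta\|$ for all $\zeta\perp f_1$. Together with Lemma 5(a,b), this verifies the hypotheses of Lemma 13 in the appendix, with sure events, $\alpha'_0=1$ and $\zeta^0=0$. Hence $\|\alpha'_k-1\|_{L^2}=O(\ln n/\sqrt n)$ and $\|\zeta^k\|_{L^2}=O(1)$. Chebyshev's inequality and a union bound over $k$ give (a).

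(b) Let $M=M_{kL,(k+1)L}$ and $\pi=w^{k+1}/\langle\mathbf 1,w^{k+1}\rangle$. Then
$$y^{k+1}=My^k-\langle\mathbf 1,My^k\rangle\,\pi,\qquad \bar r_{k+1}-\bar r_k=\frac{\langle\mathbf 1,My^k\rangle}{\langle\mathbf 1,w^{k+1}\rangle}.\tag{3}$$
As $y^k\perp\mathbf 1$, Lemma 5(b) shows that, given the past, $\langle\mathbf 1,My^k\rangle$ has $L^2$ norm $O(\|y^k\|)$. Since $\pi$ is a probability vector, $|\langle f_2,\pi\rangle|\le1/\sqrt n$. On $\mathcal E_{k+1}$ we also have $\|\pi\|=o(1)$.

With $A_k=\|\alpha_k1_{\mathcal E_k}\|_{L^2}$ and $Z_k=\|z^k1_{\mathcal E_k}\|_{L^2}$, Lemma 5 now gives
$$\|(\alpha_{k+1}-\alpha_k)1_{\mathcal E_{k+1}}\|_{L^2}=O\Big(\frac{A_k+Z_k}{\sqrt n}\Big),\qquad Z_{k+1}\le\big(\tfrac14+o(1)\big)Z_k+O(A_k).$$
Random signs give $A_0=1$ and $Z_0\le\sqrt n$, so Lemma 13 proves (b).

(c) Given the schedule, $\alpha_{k_0}=\langle v,x(0)\rangle$ for some vector $v$. By (b), $\mathbb E[\|v\|^21_{\mathcal E_{k_0}}]=O(1)$. Repeating the proof of (b) with $x(0)=f_2$, for which $Z_0=0$, shows that $\langle v,f_2\rangle\to1$ in probability.

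Thus, for any $R$, with probability $1-O(R^{-2})-o(1)$ we have $\|v\|\le R$ and $\|v\|_1\ge\sqrt n/2$. By Cauchy–Schwarz, at least $n/(16R^2)$ coordinates of $v$ then have modulus at least $1/(4\sqrt n)$. Lemma 14 gives
$$\mathbb P(|\alpha_{k_0}|\le\eta)=O(R\eta+R^{-2})+o(1).$$
Take $R=\eta^{-1/3}$. ∎

No node knows $\bar r_k$. The next lemma shows that the ratio $r_u^*$ at the $4T$-th activation of $u$ can replace it.

**Lemma 8.** With probability $1-o(1)$, for every $u$ and every $k_0\le k\le2T/L$,
$$|r_u^*-\bar r_k|\le2n^{-3/4}e^{-(g_1-g_2)kL}.$$

*Proof.* By (3) and Lemma 7, summing a geometric series,
$$\|(\bar r_N-\bar r_k)1_{\mathcal E_N}\|_{L^2}=O(n^{-1}e^{-(g_1-g_2)kL}).$$
So, with probability $1-o(1)$, $|\bar r_N-\bar r_k|$ is at most half the claimed bound for all these $k$.

Let $N'=N-\lceil4\ln n/(\beta L)\rceil$. Since $c\ge1/2$, the weights after time $N'L$ dominate plain averaging started from $w^{N'}$. By (1) with $c=1/2$, the expected squared distance of that process from its mean decays at rate at least $b/d$. Hence, with probability $1-o(1)$,
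$$\min_uw^N_u\ge\frac{\langle\mathbf 1,w^{N'}\rangle}{2n}\ge n^{-C_1}e^{g_1NL},$$
where $C_1$ does not depend on $C_0$. Also $\|y^N\|\le ne^{g_2NL}$ with probability $1-o(1)$.

At time $NL$ we have $r_u-\bar r_N=y^N_u/w^N_u$. For large $C_0$, every ratio is therefore within
$$n^{C_1+1}e^{-3(g_1-g_2)T}\le n^{-1}e^{-2(g_1-g_2)T}$$
of $\bar r_N$. Later ratios are convex combinations of these. Finally, by Chernoff bounds, with probability $1-o(1)$ every node has its $4T$-th activation during $(NL,5T]$. ∎

### 4.4 Wrapping up: The labels

*Proof of Theorem 3.* Fix a small $\eta>0$ and then a large multiple $K$ of $L$. Consider the blocks $I_k=(kL+K,\,kL+K+L]$ contained in $[T,2T]$. For $t\in I_k$ and $s=kL$, linearity gives
$$\sqrt n\,e^{-g_2t}w_u(t)\,(r_u(t)-r_u^*)=\alpha_kU_u(t)+V_u(t)+\sqrt n\,e^{-g_2t}(\bar r_k-r_u^*)\,w_u(t),\tag{4}$$
where
$$U_u(t)=e^{-g_2(t-s)}(M_{s,t}\chi)_u,\qquad V_u(t)=\sqrt n\,e^{-g_2(t-s)}(M_{s,t}z^k)_u .$$
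On the event of Lemma 8, the last term of (4) has modulus at most
$$W_u(t):=2n^{-1/4}e^{-g_2(t-s)-g_1s}w_u(t).$$
By Lemmas 5 and 7,
$$\frac1n\sum_u\mathbb E[V_u(t)^21_{\mathcal E_k}]=O(e^{-2\gamma K})+o(1),\qquad\frac1n\sum_u\mathbb E\,W_u(t)^2=o(1),$$
where the constant in $O(\cdot)$ does not depend on $K$ or $\eta$.

Call an activation of $u$ at $t\in I_k$ *bad* if $\mathcal E_k$ holds and, just before $t$, either $|U_u|\le\eta$ or $|V_u|+W_u\ge\eta^2$. This condition is predictable, and activations have rate $1$. By Lemma 6 and Chebyshev's inequality, the expected number of bad activations, averaged over $u$, is at most
$$T\big(\mathbb P(|Y|\le2\eta)+O(\eta^{-4}e^{-2\gamma K})+o(1)\big).\tag{5}$$

Let $\mathcal G$ be the event that $\mathcal E_N$ and the conclusion of Lemma 8 hold, that $|\alpha_{k_0}|\ge2\eta$, and that $|\alpha_k-\alpha_{k_0}|\le\eta$ for all $k_0\le k\le N$. By Lemmas 7 and 8, $\limsup_n\mathbb P(\mathcal G^c)\to0$ as $\eta\to0$. On $\mathcal G$, just before every activation in the blocks that is not bad, (4) gives
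$$\operatorname{sgn}(r_u-r_u^*)=\operatorname{sgn}(\alpha_{k_0})\operatorname{sgn}(U_u).$$

Now sum $\chi_u\operatorname{sgn}U_u(t-)$ over the activations $t$ of $u$ in one block. By Lemma 6, this sum has mean at least $3\kappa L/4$ for large $K$ and $n$. It has bounded variance and depends only on the schedule in $(kL,kL+K+L]$. By Chebyshev's inequality, the total over all blocks exceeds $\kappa T/2$ with probability $1-o(1)$, uniformly in $u$.

The list of $u$ holds its ratios just before its activations number $T+1,\dots,2T$. With probability $1-o(1)$, this set of activations differs from the set in the blocks by $o(T)$ elements. So, on $\mathcal G$ and outside an event of probability $o(1)$, a node with at most $\kappa T/8$ bad activations outputs $\operatorname{sgn}(\alpha_{k_0})\chi_u$.

Let $p_u$ be the probability that $u$ outputs anything else. Apply Markov's inequality to (5), and let $n\to\infty$, then $K\to\infty$, then $\eta\to0$. This gives $\frac1n\sum_up_u\to0$, which proves correctness.

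For the memory, consider time-ordered chains of meetings in which consecutive meetings share a node. The expected number of chains of length $k$ before time $5T$ is at most $n(10T)^k/k!$, which is $o(1)$ for $k=100T$. If there is no such chain, $x_u$ and $w_u$ are integer polynomials in $c$ of degree at most $k$, whose coefficients have total modulus at most $2^k$. As $c^2$ is rational, each needs $O(\log n)$ bits, and the list needs $O(\log^2n)$. An overflow counts as a failure.

Finally, different registers have independent schedules. All but $o(n)$ nodes have $p_u\le1/20$. With $\Theta(\log n)$ registers, Hoeffding's inequality shows that, with probability $1-O(1/n)$, each such node errs on at most a tenth of them. As in [1], this gives a CSL, here with $c_1=1/5$ and $c_2=4/5$. ∎

**Remark 9 (The weights matter).** For plain averaging, the bound $1/4$ is tight in mean square. Suppose that $\max_{i\ge3}|\lambda_i|\to0$. Let $y(t)$ be $x(t)$ minus its mean, and put $\Phi=\mathbb E\|y\|^2$ and $A=\mathbb E\langle f_2,y\rangle^2$. The computations of Lemma 5 give
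$$\Phi'\ge-(\tfrac12+o(1))\Phi,\qquad A'\le-(2b/d)A+O(\Phi/n).$$
If $\beta>1/4$, it follows that $A/\Phi=O(1/n)$ at all times.

## 5 No pooling protocol does better

Fix $\beta$ and $\varepsilon$ as in Theorem 4, and put
$$\rho=2(1-\beta)^2<1,\qquad a=\frac{(1-\rho)\varepsilon}{200},\qquad H=\frac{\varepsilon}{16}\ln n,\qquad T_*=4n^a .$$
A deterministic family of $[-1,1]$-valued functions is *small* if it has at most $2^{n^{1-\varepsilon/2}}$ members. We show that no small family of tests distinguishes the two communities, first for registers and then for full states.

### 5.1 The hard graphs

For a large integer $q$, let $\ell=\lceil\ln q\rceil$, $\ell'=\lfloor\beta\ell/(1-\beta)\rfloor$ and $n=2q\ell$. Each side consists of $q$ *fibers*, each a copy of $\mathbb Z_\ell$. Distinct fibers on the same side are joined completely. For each pair of fibers on opposite sides, independently choose a uniform $\ell'$-subset $S\subseteq\mathbb Z_\ell$, and join $i$ in the first fiber to $i+S$ in the second. The graph is clustered regular, with $b=q\ell'$ and $d=(q-1)\ell+q\ell'$, so $b/d\to\beta$.

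Let $A$ be its adjacency matrix. A closed walk of length four through four distinct fibers contributes zero to $\mathbb E\operatorname{tr}(A-\mathbb EA)^4$, so this expectation is at most $2n^3\ell$. Also, $\mathbb EA$ has norm at most $\ell$ on $\{\mathbf 1,\chi\}^\perp$. Hence, with probability at least $1/2$,
$$\max_{i\ge3}|\lambda_i|\le\big((4n^3\ell)^{1/4}+\ell\big)/d=o(1).$$
The distribution of Theorem 4 is conditioned on this event. Conditioning at most doubles probabilities, so we analyze the unconditioned graph.

Let $\theta=(\ell-\ell')/(\ell+\ell')$, so that $\rho_n:=(1+\theta)^2/2\to\rho$. The *ideal scheduler* draws an ordered pair $(u,v)$ with probability $(1+\theta\chi_u\chi_v)/n^2$, and idles if $u=v$. Up to idle rounds, this is the weighted model of [3].

Reveal the random graph only through the activated edges, each oriented uniformly. The real scheduler chooses a pair of fibers as the ideal one does, conditioned on the fibers being distinct. If that pair has not been used before, the two endpoints are uniform in their fibers.

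Let $\eta_t$ be the total variation distance between the ideal law and the law of the next real pair, given the history up to time $t$. After $i$ rounds, $\eta_t\le1/q+i/q^2$. Thus, for large $n$,
$$\mathbb E\,\eta_t\le n^{-1/2}\qquad(t\le T_*).\tag{6}$$

### 5.2 Registers forget the communities

For two laws $\mu^+,\mu^-$ on a finite set, let $\mu$ be their average and write $\mu^\pm=(1\pm p)\mu$. Then $|p|\le1$ and $\mathbb E_\mu p=0$. Define
$$D(\mu^+,\mu^-)=\mathbb E_\mu p^2=\sum_x\frac{(\mu^+(x)-\mu^-(x))^2}{2(\mu^+(x)+\mu^-(x))}\le1 .$$
This is an $f$-divergence, so it is jointly convex and does not increase under a common channel. It is $\frac32$-Lipschitz in $\ell^1$, and $|\mu^+(\psi)-\mu^-(\psi)|\le2\sqrt D$ whenever $|\psi|\le1$.

For a symmetric rule $F$ and $\sigma=\pm1$, the law after a meeting with an independent partner is
$$\tilde\mu^\sigma=\sum_{\sigma'=\pm1}\frac{1+\theta\sigma\sigma'}2\,F(\mu^\sigma\otimes\mu^{\sigma'}).$$

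**Lemma 10.** $D(\tilde\mu^+,\tilde\mu^-)\le\rho_n\,D(\mu^+,\mu^-)$.

*Proof.* Write $p=p(x)$, $p'=p(x')$ and $D=D(\mu^+,\mu^-)$. The input $(x,x')$ of $F$ has density $(1+\sigma p)(1+\theta\sigma p')$ with respect to $\mu\otimes\mu$. Because $F$ is symmetric, we may replace this density by its symmetrization,
$$1+\theta pp'+\sigma\,\frac{1+\theta}2\,(p+p').$$
By data processing,
$$D(\tilde\mu^+,\tilde\mu^-)\le\frac{(1+\theta)^2}4\,\mathbb E_{\mu\otimes\mu}\frac{(p+p')^2}{1+\theta pp'}.$$
Now expand:
$$\frac{(p+p')^2}{1+\theta pp'}=(p+p')^2-\theta pp'(p+p')^2+\theta p^2p'^2\,\frac{\theta(p+p')^2}{1+\theta pp'}.$$
The first two terms have means $2D$ and $-2\theta D^2$. Since $\theta(p+p')^2\le2(1+\theta pp')$, the third has mean at most $2\theta D^2$. The total is at most $2D$. ∎

**Lemma 11.** Run a single register $X$ under the ideal scheduler, from any deterministic configuration. For $t\le H$ and every small family $\Psi$,
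$$\mathbb E\max_{\psi\in\Psi}\Big|\frac1n\sum_u\chi_u\psi(X_u(t))\Big|\le e^{-(1-\rho_n)t/2}+O(n^{-\varepsilon/16}).$$
If all nodes start with the same value, the first term can be omitted.

*Proof.* Let $\hat\mu_t^\sigma$ be the empirical law of the register on the side where $\chi=\sigma$, and let $\mu_t^\sigma=\mathbb E\hat\mu_t^\sigma$.

Changing the values of two nodes affects at most $2e^H$ nodes in expectation within time $H$, because each affected node has meetings at rate at most $1$. So the Doob martingale of $\hat\mu^\sigma_t(\psi)$ has jumps of size at most $8e^H/n$. For every small family and large $n$, Lemma 15 gives
$$\mathbb E\max_\psi|\hat\mu_t^\sigma(\psi)-\mu_t^\sigma(\psi)|=O(e^H\sqrt H\,n^{-\varepsilon/4})\le n^{-\varepsilon/8}.\tag{7}$$

For any $[-1,1]$-valued function $\psi(x,x')$, the sections $\psi(\cdot,x')$ form a small family. By (7), replacing $\hat\mu_t^\sigma$ by $\mu_t^\sigma$ changes $\mathbb E(\hat\mu_t^\sigma\otimes\hat\mu_t^{\sigma'})(\psi)$ by at most $n^{-\varepsilon/8}$. Hence
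$$\big\|\mathbb E(\hat\mu_t^\sigma\otimes\hat\mu_t^{\sigma'})-\mu_t^\sigma\otimes\mu_t^{\sigma'}\big\|_1\le n^{-\varepsilon/8}.$$

Distinct nodes $u,v$ meet at rate $(1+\theta\chi_u\chi_v)/n$. It follows that
$$\frac d{dt}\mu_t^\sigma=\tilde\mu_t^\sigma-\mu_t^\sigma+O(n^{-\varepsilon/8})\quad\text{in }\ell^1.$$
Put $D_t=D(\mu_t^+,\mu_t^-)$. Integrating, and using convexity, the Lipschitz bound and Lemma 10, we get
$$D_t\le e^{-t}+\rho_n\int_0^te^{-(t-s)}D_s\,ds+O(n^{-\varepsilon/8}).$$
Grönwall's inequality gives $D_t\le e^{-(1-\rho_n)t}+O(n^{-\varepsilon/8})$. With (7), this proves the bound. If all initial values coincide, then $\mu_t^+=\mu_t^-$ by symmetry. ∎

**Lemma 12.** On the random graph, for every register $j$, every $t\le T_*$ and every small family $\Psi$,
$$\mathbb E\max_{\psi\in\Psi}\Big|\frac1n\sum_u\chi_u\psi(X_u^j(t))\Big|=O(n^{-4a}).$$

*Proof.* Register $j$ evolves autonomously, slowed down by a factor $J$. At time $s=\max(0,t-HJ)$, start an ideal copy from the real configuration. Condition on that configuration and apply Lemma 11, using its last sentence if $s=0$. Since $4a<(1-\rho)\varepsilon/32$, the claimed bound holds for the copy.

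Couple the two schedulers maximally in each round, and use the same coins in both processes. By (6), the expected number of rounds in $(s,t]$ that concern register $j$ and use different pairs is at most $H\sqrt n/2$. Each such round creates at most four discrepancies. These spread along the later ideal meetings, which are independent of the past, to at most $4e^H$ nodes in expectation. The two configurations at time $t$ therefore differ on an expected fraction $O(He^Hn^{-1/2})=O(n^{-4a})$ of the nodes. ∎

### 5.3 Wrapping up: Private memory does not help

*Proof of Theorem 4.* Let $Z_u(t)$ be the full state of $u$, and put
$$S_t(\varphi)=\frac1n\sum_u\chi_u\varphi(Z_u(t)).$$
Let $\Phi_0$ consist of the indicators that the label is complete and lies in a given Hamming ball. Then $|\Phi_0|\le4^m$.

Given a $\frac13$-CSL, take the ball of relative radius $c_1$ around the label of a retained node of $V_1$. It contains the labels of all retained nodes of $V_1$ and of no retained node of $V_2$, so its indicator has $S_t(\varphi)\ge1/6$. Labels never change, and at least $n^{1+a}$ rounds occur by time $T_*$ except with exponentially small probability. It therefore suffices to prove that
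$$\mathbb E\max_{\varphi\in\Phi_0}|S_{T_*}(\varphi)|=O(n^{-a}).\tag{8}$$

Let $(Q_{j,x}\varphi)(z)$ be the expected value of $\varphi$ at the new state of a node in state $z$ whose partner shows $x$ in the selected register $j$. Define
$$\Phi_{i+1}=\Phi_i\cup\{Q_{j,x}\varphi:\ \varphi\in\Phi_i,\ j\in[J],\ x\text{ a value of register }j\}.$$
Then $|\Phi_i|\le4^{m(i+1)}$. For $k=\lceil n^{2a}\rceil$, the family $\Phi_k$ is small, and so is each family
$$\Psi_j=\{x\mapsto(Q_{j,x}\varphi)(z):\ \varphi\in\Phi_k,\ z\text{ a state}\}.$$

Up to an error $O(\eta_t+1/n)$ that is uniform in $\varphi$, the drift of $S_t(\varphi)$ equals
$$\frac1{Jn^2}\sum_{j,u,v}(\chi_u+\theta\chi_v)\big[(Q_{j,X_v^j}\varphi)(Z_u)-\varphi(Z_u)\big].$$
Since $\sum_v\chi_v=0$, this is
$$-S_t(\varphi)+\frac1{Jn}\sum_{j,v}S_t(Q_{j,X_v^j}\varphi)+\frac\theta{Jn}\sum_{j,u}\Big[\frac1n\sum_v\chi_v\,(Q_{j,X_v^j}\varphi)(Z_u)\Big].\tag{9}$$
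For $\varphi\in\Phi_i$ with $i<k$, the second term is an average of values of $S_t$ on $\Phi_{i+1}$. Each bracket in the third term tests register $j$ against a member of $\Psi_j$. By Lemma 12, the maximum modulus of the third term over $\varphi$ has expectation $O(n^{-4a})$.

Let $R^\varphi$ be the martingale part of $S(\varphi)$. Its jumps have size at most $4/n$. Lemma 15 gives, for $t\le T_*$,
$$\mathbb E\max_{\varphi\in\Phi_k}\Big|\int_0^te^{-(t-s)}dR_s^\varphi\Big|=O(\sqrt{T_*}\,n^{-\varepsilon/4})=O(n^{-4a}).$$

Put $E_i(t)=\mathbb E\max_{\varphi\in\Phi_i}|S_t(\varphi)|$. All nodes start in the same state, so $S_0=0$. Integrating (9) and using (6), we obtain
$$E_i(t)\le\int_0^te^{-(t-s)}E_{i+1}(s)\,ds+O(n^{-4a})\qquad(i<k).$$
Iterating $k$ times, and using $E_k\le1$, gives
$$E_0(T_*)\le\mathbb P(\mathrm{Poisson}(T_*)\ge k)+O(kn^{-4a})\le T_*/k+O(n^{-2a})=O(n^{-a}).$$
This is (8). ∎

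## 6 Future works

Theorem 4 is a worst-case statement, proved on dense graphs with $\lambda_3\to0$. We do not know the threshold on graphs of small degree or for fixed $\lambda_3>0$, nor what happens at $\beta=1-1/\sqrt2$ exactly.

We also expect that the memory bound cannot be dropped. With unlimited registers, a node could learn the whole early pattern of meetings and use information that flows both forwards and backwards in time. A Kesten–Stigum calculation then suggests the condition $(1-2\beta)^2+2(1-\beta)^2>1$, that is, $\beta<1/3$. We leave this as a conjecture.

## A Technical lemmas

**Lemma 13.** Let $\mathcal E_0\supseteq\dots\supseteq\mathcal E_N$ be events, with $N=O(\log n)$. For square-integrable $\alpha_k$ and $z^k$, put $A_k=\|\alpha_k1_{\mathcal E_k}\|_{L^2}$ and $Z_k=\|z^k1_{\mathcal E_k}\|_{L^2}$. Suppose that $A_0\le1$, $Z_0\le\sqrt n$ and, for a constant $C$,
$$\|(\alpha_{k+1}-\alpha_k)1_{\mathcal E_{k+1}}\|_{L^2}\le C(A_k+Z_k)/\sqrt n,\qquad Z_{k+1}\le Z_k/2+CA_k .$$
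Then $A_k=O(1)$ and $Z_k\le2^{-k}Z_0+O(1)$. Moreover, for $j\le k$,
$$\|(\alpha_k-\alpha_j)1_{\mathcal E_k}\|_{L^2}=O\big((2^{-j}Z_0+\log n)/\sqrt n\big).$$

*Proof.* Let $A=\max_kA_k$. The second hypothesis gives $Z_k\le2^{-k}Z_0+2CA$. Summing the first gives $A\le1+O((Z_0+AN)/\sqrt n)$, so $A=O(1)$. Summing it from $j$ to $k$ gives the last claim. ∎

**Lemma 14 (Erdős [19]).** Suppose that at least $k$ coordinates of $v$ have modulus at least $r$, and let $x$ be uniform in $\{\pm1\}^n$. Then $\langle v,x\rangle$ lies in any given open interval of length $2r$ with probability at most $k^{-1/2}$.

**Lemma 15.** Consider at most $2^k$ martingales, each a compensated sum of jumps started at $0$. Suppose that each has jumps of size at most $\Delta$ and total jump intensity at most $\Lambda$, where $1\le k\le\Lambda$. Then their final values satisfy $\mathbb E\max_i|R_i|\le3\Delta\sqrt{\Lambda k}$.

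*Proof.* The exponential supermartingale, together with $e^x-1-x\le x^2$ for $|x|\le1$, gives $\mathbb Ee^{\pm sR_i}\le e^{s^2\Delta^2\Lambda}$ for $0<s\le1/\Delta$. By Jensen's inequality,
$$\mathbb E\max_i|R_i|\le\frac{(k+1)\ln2}{s}+s\Delta^2\Lambda .$$
Take $s=\sqrt{k/\Lambda}/\Delta$. ∎
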